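\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}

\title{Personalized Federated $\mathcal X$-armed Bandit\\ without Similarity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $M$ clients that maximize different objectives on a common domain for $T$ rounds. The existing guarantee for this problem improves on independent learning only if one point is nearly optimal for all clients and the algorithm knows how nearly. We remove both requirements. Let $\Gamma_K$ be the average loss when every client must choose from the best common set of $K$ points, and let $d$ be the near-optimality dimension. Given $d$, our algorithm \texttt{PF-Vote} has regret
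\[
\tO\Big(MT\min\Big\{T^{-\frac1{d+2}},\ \min_{K}\Big[\Gamma_K+\sqrt{K/T}+\big(\tfrac{K}{MT}\big)^{\frac1{d+2}}\Big]\Big\}\Big).
\]
Without $d$, it attains the same bound for any one chosen $K$. A lower bound matches this rate up to logarithmic factors for all $d>0$, $K\ge2$ and all levels of heterogeneity. Each client uploads only polylogarithmically many bits.
\end{abstract}

\section{Introduction}

In a federated bandit problem, clients learn from their own rewards and coordinate through a server, with little communication and no exchange of raw data. In the personalized version, each client is judged on its own objective. The central question is then when, and by how much, collaboration beats learning alone.

We study this question on a general domain $\cX$, as in hyper-parameter tuning across a fleet of devices. Such a fleet may have no configuration that suits every device, and still have a short list of configurations from which nearly every device can pick a good one. Two devices with the same best configuration may disagree about all the others.

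The problem was introduced by \citet{li2023personalized}, building on the global-objective setting of \citet{li2022federated}. Their \texttt{PF-PNE} algorithm takes as input a bound $\Delta$ on the difference between the local and global optimal values. Their main theorem bounds its regret by $\tO\big((MT)^{\frac{\overline d+1}{\overline d+2}}+MT^{\frac{d+1}{d+2}}\big)$, where $d$ is the largest local near-optimality dimension and $\overline d$ is that of the average objective. The second term is the regret of independent learning, and it is reduced only in a corollary that needs a very small $\Delta$. They ask for a better measure of similarity and for algorithms that need less prior knowledge. \citet{arabzadeh2024} study a different regret, measured on mixtures of the local and global objectives. Table~\ref{tab:compare} compares the rates.

Related ideas exist for a finite set of $N$ arms. \citet{awerbuch2005} showed, in a noiseless recommendation model, that users can profit from trying each other's discoveries. \citet{azizi2022} compete with the best $K$ arms over $M$ successive tasks, and we take our benchmark from them. Their bound is $\tO(MK^{3/2}\sqrt T+(K^4N)^{1/3}M^{2/3}T)$, with improvements when each task can identify its optimal arms alone. \citet{pal2023} identify $\sqrt{K(M+N)MT}$ as the target rate for $K$ clusters of identical users, and attain it for bounded $K$ under incoherence conditions. \citet{wang2021} adapt to an unknown dissimilarity at the cost of a factor $\sqrt N$ in the worst case, and \citet{huang2025} leave such adaptation open for linear bandits. Applying finite-armed results to a grid would yield the ambient dimension of $\cX$, which can be much larger than $d$.

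\begin{table}[t]
\centering
\caption{Regret per client, up to logarithmic factors. Here $\Psi_K=\Gamma_K+\sqrt{K/T}+(K/(MT))^{1/(d+2)}$. ``Input'' lists what is needed besides $T$ and the smoothness parameters. For the refined corollary about \texttt{PF-PNE}, see Remark~\ref{rmk:compare}.}
\label{tab:compare}
\begin{tabular}{lll}
\hline
Algorithm & Average regret & Input\\
\hline
\texttt{HOO} \citep{bubeck2011} & $T^{\frac{d+1}{d+2}}$ & none\\
\texttt{PF-PNE} \citep{li2023personalized} & $T^{\frac{d+1}{d+2}}+M^{-\frac1{\overline d+2}}T^{\frac{\overline d+1}{\overline d+2}}$ & $\Delta$\\
\hline
\texttt{PF-Vote}, tuning (a) & $\min\{T^{\frac{d+1}{d+2}},\ T\min_K\Psi_K\}$ & $(C,d)$\\
\texttt{PF-Vote}, tuning (b) & $\min\{T^{\frac{d+1}{d+2}},\ T\Psi_K\}$ & any $K$\\
Lower bound, $K\ge2$, $d>0$ & $\min\{T^{\frac{d+1}{d+2}},\ T\Psi_K\}$ & \\
\hline
\end{tabular}
\end{table}

Our contributions are the following.
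\begin{itemize}
\item \textbf{A regret bound without similarity assumptions.} We compete with the best set of $K$ points for all $K$ at once, with no knowledge of the heterogeneity. Up to logarithms, the bound is never worse than the main theorem of \citet{li2023personalized}. It can be polynomially better even when $\Delta$ is a constant.
\item \textbf{The \texttt{PF-Vote} algorithm.} The server steers a tree search by the votes of randomly sampled clients. Clients that share a maximizer thereby divide the work of finding it without ever being clustered.
\item \textbf{Optimality.} We determine the minimax regret under the constraint $\Gamma_K\le\Delta$, up to logarithms, for all $d>0$, $K\ge2$, $\Delta$, $M$ and $T$.
\end{itemize}

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The notation $\cO(\cdot)$ hides factors that depend only on the constants $k,\nu,\rho,C,d$ introduced below, and $\tO(\cdot)$ also hides a fixed power of $\log(2MT)$.

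\subsection{Problem Setting}

Client $m\in[M]$ has an unknown objective $f_m:\cX\to[0,1]$. In round $t\in[T]$ it pulls a point $x_{m,t}$ and receives a reward in $[0,1]$ with mean $f_m(x_{m,t})$. Rewards are drawn independently, from distributions that depend only on the client and the point. The clients are synchronized and may exchange messages with a server between rounds.

\subsection{Performance Measure}

Let $f_m^*=\sup_xf_m(x)$, and call $\delta_m(x)=f_m^*-f_m(x)$ the \emph{gap} of $x$ for client $m$. The regret is
\[
R(T)=\sum_{m=1}^M\sum_{t=1}^T\delta_m(x_{m,t}).
\]

\subsection{Hierarchical Partitioning}

All parties share a $k$-ary tree of subsets of $\cX$, with $k\ge2$. The root is $\cX$ and has depth $0$, and the children of a node partition it. Each node $v$ has a fixed representative point $x_v\in v$. The gap of a node is the gap of its representative.

\subsection{Assumptions}

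Let $\eps_h=\nu\rho^h$, where $\nu>0$ and $\rho\in(0,1)$ are known.

\begin{assumption}[Local Smoothness]\label{as:smooth}
If $x$ and $y$ lie in the same node of depth $h$, then $\delta_m(y)\le2\max\{\delta_m(x),\eps_h\}$ for every $m$.
\end{assumption}

\begin{assumption}[Near-optimality Dimension]\label{as:dim}
There are $C\ge1$ and $d\ge0$ such that, for every $m$ and $h$, at most $C\rho^{-dh}$ nodes $v$ of depth $h$ satisfy $\delta_m(x_v)\le12\eps_h$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:smooth} follows from Assumption~2 of \citet{li2023personalized}. Assumption~\ref{as:dim} describes their $d_{\max}$, in the node-counting form used in their proof. It always holds with $C=1$ and the ambient dimension $d=\log k/\log(1/\rho)$. We assume nothing about the average objective $\overline f=\frac1M\sum_mf_m$.
\end{remark}

We measure heterogeneity by a quantity that is defined for every instance.

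\begin{definition}[Menu Gap]
For $K\in[M]$, let
\[
\Gamma_K=\inf_{S\subseteq\cX,\ 1\le|S|\le K}\ \frac1M\sum_{m=1}^M\min_{x\in S}\delta_m(x).
\]
\end{definition}

\begin{remark}
We have $\Gamma_1=\frac1M\sum_mf_m^*-\overline f^*$. Hence Assumption~3 of \citet{li2023personalized}, which states that $|f_m^*-\overline f^*|\le\Delta$ for all $m$, gives $\Delta\ge\Gamma_1\ge\Gamma_2\ge\dots\ge\Gamma_M=0$.
\end{remark}

\section{Algorithm and Analysis}

\textbf{Challenges.} To beat independent learning we must reach an accuracy finer than $T^{-1/(d+2)}$, at which no client has time to examine all of its near-optimal nodes. Clients that share a maximizer must therefore divide the search. They do not know each other, and their near-optimal regions differ, so the server cannot eliminate nodes on behalf of all of them. We must also decide how much to explore without knowing $\Gamma_K$. This requires a cheap way to detect that a more expensive search would pay off.

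\subsection{The \texttt{PF-Vote} Algorithm}

The algorithm works in epochs with targets $r=T^{-1/2},2T^{-1/2},4T^{-1/2},\dots$ In each epoch it tries to reach an average gap of about $r$ while spending regret $\tO(MTr)$ on exploration. It doubles $r$ when it finds evidence that the target is too small.

\medskip\noindent\textbf{Parameters.} Let $h_r$ be the largest $h\ge0$ with $\eps_h\ge r$, or $0$ if there is none, and let $H=h_{T^{-1/2}}$. Let $L$ be the smallest integer such that
\[
2^L\ge4(1+\nu)MTk^{H+1}\quad\text{and}\quad L\ge L_0,
\]
where $L_0$ is a sufficiently large constant depending only on $k$ and $\rho$. Thus $L=\cO(\log 2MT)$. Put
\[
\kappa=24L,\qquad q(\gamma)=\min\{1,\kappa/\gamma\},\qquad A=\frac3{1-\rho},\qquad N_h=1+kC\sum_{j=0}^{h-1}\rho^{-dj}.
\]
In epoch $r$ and for $1\le h\le h_r$, put $W_h=rT\eps_h$ and $b_h=Mr/\eps_h$. At depth $h$, each client can afford to examine about $W_h$ nodes, and we can afford to fail about $b_h$ clients. The algorithm also uses a guess $Q_h$ for the number of nodes relevant to one client. There are two tunings:
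\[
\text{(a) given $(C,d)$:}\quad Q_h=M+N_h;\qquad\qquad\text{(b) given $K$:}\quad Q_h=r^2MT/K.
\]
Finally, let $G_h=Q_h/W_h$ and $\mathcal G_h=\{2^{-i}G_h: i=0,1,\dots,\ 2^i\le\eps_h/r\}$.

\medskip\noindent\textbf{Probes.} Client $m$ \emph{probes} a node $v$ of depth $h$ by pulling $x_v$ for $\tau_h=\lceil4L/\eps_h^2\rceil$ rounds. The result $\mu_m(v)$ is the average of the first $\tau_h$ rewards that the client ever collected in probes of $v$, minus $\eps_h/2$. Repeated probes thus return the same value.

\medskip\noindent\textbf{Local elimination.} This is the usual single-client node elimination, as in \citet{li2023personalized}. Let $\mathcal A_m^1$ be the set of children of the root. At depth $h$ the client probes all of $\mathcal A_m^h$ and sets $\mu_m^h=\max_{v\in\mathcal A_m^h}\mu_m(v)$. The set $\mathcal A_m^{h+1}$ consists of the children of those $v\in\mathcal A_m^h$ with $\mu_m(v)\ge\mu_m^h-3\eps_h$.

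\medskip\noindent\textbf{Campaigns.} The collaborative search is called a \emph{campaign} (Algorithm~\ref{alg:campaign}). It has a depth $h$, a group size $g\in\mathcal G_h$ and a margin $a\in\{1,4\}$. Put
\[
\lambda=\lceil Q_h/g\rceil,\qquad \Lambda=2\kappa L\lambda .
\]
Each client has an \emph{incumbent} node $z_m$ with value $y_m=\mu_m(z_m)$, which is fixed during the campaign. A node of depth at most $h$ is \emph{reachable} for $m$ if each of its strict ancestors $u$ satisfies $\mu_m(u)\ge y_m-3\eps_{\operatorname{depth}(u)}$. A \emph{hit} for $m$ is a reachable node $v$ of depth $h$ with $\mu_m(v)>y_m+a\eps_h$.

To \emph{inspect} a node $u$, the client first probes the reachable nodes on the path from the root to $u$, including $u$ if it is reachable. It then probes the reachable strict descendants of $u$ in a fixed top-down order, stopping after $\lambda$ of them. The number of probes in this second part is the \emph{charge} $c_m(u)\le\lambda$. The inspection is \emph{positive} if $c_m(u)=\lambda$ or if some probed node is a hit.

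\begin{algorithm}[t]
\caption{\texttt{Campaign}$(h,g,a)$}\label{alg:campaign}
The server holds a set of \emph{tickets} $(u,\gamma)$, where $u$ is a node and $\gamma$ is a \emph{level}. It starts with the ticket $(\text{root},G_h)$ and repeats the following step until no ticket remains.
\begin{enumerate}
\item Each ticket $(u,\gamma)$ is assigned to each client independently with probability $q(\gamma)$.
\item Each client inspects the nodes of its tickets one at a time and votes for the tickets whose inspection is positive. If an inspection finds a hit, or brings the client's total charge in this step above $\Lambda$, the client skips its remaining tickets and is marked \emph{exposed}. The mark lasts for the campaign, and the client still takes part in later steps.
\item A ticket $(u,\gamma)$ is \emph{accepted} if it has at least $\frac12q(\gamma)\max\{\gamma,g\}$ votes. Each ticket is then replaced according to the first rule that applies:
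\begin{enumerate}
\item if $u$ has depth $h$ and $q(\gamma)=1$, by nothing;
\item if it is accepted and $u$ has depth less than $h$, by $(u',\gamma)$ for all children $u'$ of $u$;
\item if it is accepted and $u$ has depth $h$, by $(u,\gamma/2)$;
\item if $\gamma>g$, by $(u,\gamma/2)$ or by nothing, according to a fresh fair coin;
\item otherwise, by nothing.
\end{enumerate}
\end{enumerate}
\end{algorithm}

Within a step, every probe occupies a slot of $\tau_h$ rounds. After $1,2,4,\dots$ slots, the clients report how many probes they have made and whether they have finished. The step ends at the first such checkpoint at which all have finished.

Algorithm~\ref{alg:main} uses campaigns both to improve the incumbents and to test them. Some tests are slow, so the rounds of the collaborative stage are dealt cyclically to $L^2$ \emph{lanes}. One lane carries the phases, and each test and each audit has a lane of its own. A client with nothing to probe in a round pulls its incumbent.

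\begin{algorithm}[t]
\caption{\texttt{PF-Vote}: the epoch with target $r$}\label{alg:main}
\textbf{Local stage.} For $h=1,\dots,h_r$: if some client has $|\mathcal A_m^h|>W_h$, the stage fails at once. Otherwise all clients run depth $h$ of local elimination in $\lceil W_h\rceil\tau_h$ rounds, spending spare rounds on any node of $\mathcal A_m^h$. If the stage never fails, each client pulls a node of $\mathcal A_m^{h_r+1}$ until round $T$.

\smallskip
\textbf{Collaborative stage} (if the local stage failed). If $Q_h\notin[M,r^2MT]$ for some $1\le h\le h_r$, start the next epoch. Otherwise each client probes the root and takes it as its incumbent. For $h=1,\dots,h_r$:
\begin{enumerate}
\item \emph{Phase $h$.} Run \texttt{Campaign}$(h,G_h,1)$ $L^2$ times. After each campaign, every client that found a hit takes one as its incumbent. Let $y_m^h$ be the value of the incumbent after the phase.
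\item Launch the following in their own lanes, using the fixed values $y_m^h$, and proceed without waiting for them.
\begin{itemize}
\item \emph{Test $(h,g)$, for each $g\in\mathcal G_h$.} Run \texttt{Campaign}$(h,g,4)$ $L^2$ times independently. Abort a campaign if its total number of probes exceeds $L^6MW_h$ at a checkpoint. A campaign \emph{fires} if it is aborted or exposes more than $Ab_h$ clients. Raise an alarm if at least half of the campaigns fire.
\item \emph{Audit $h$.} Select each client independently with probability $p_h=q(4Ab_h)$. A selected client runs local elimination through depth $h$, giving up if $Q_h$ probes do not suffice. It \emph{complains} if it gives up or if $\mu_m^h>y_m^h+4\eps_h$. Raise an alarm if at least $2Ab_hp_h$ clients complain.
\end{itemize}
\end{enumerate}
An alarm stops all lanes and starts the next epoch. Without an alarm, the stage lasts until round $T$.
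\end{algorithm}

\medskip\noindent\textbf{Design of the algorithm.}
\begin{itemize}
\item \textbf{(Dividing the work.)} A client finishes small subtrees alone and votes to split large ones. Each vote for a large subtree is backed by $\lambda$ probes, and these pay for showing the new tickets to clients that have no use for them. This is why the regret depends on $d$ and not on the ambient dimension.
\item \textbf{(Cheap tests.)} Rule (d) thins the search. A full search for groups of size $g$ costs about $MQ_h/g$ probes. A test spends a fraction $g/G_h$ of this and finds about the same fraction of the groups. The rule is the Russian roulette of Monte Carlo sampling \citep{kahn1956}, related to the random tree probing of \citet{knuth1975}. We toss a coin only at tickets with few supporters, which keeps the variance small.
\item \textbf{(Safety.)} The audits detect when the clients would do better alone. Letting a random sample of tasks explore fully is also used by \citet{azizi2022}.
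\end{itemize}

\subsection{Theoretical Analysis}

Recall that $\Psi_K=\Gamma_K+\sqrt{K/T}+(K/(MT))^{1/(d+2)}$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:dim} hold. For all $M,T\ge1$, \texttt{PF-Vote} satisfies
\[
\E[R(T)]=\tO\Big(MT\min\big\{T^{-\frac1{d+2}},\ \Psi_K\big\}\Big).
\]
With tuning (a), this holds for all $K\in[M]$ simultaneously. With tuning (b), which does not use $C$ or $d$, it holds for the given $K\in[M]$. In both cases each client takes part in $\tO(1)$ rounds of communication and uploads $\tO(1)$ bits.
\end{theorem}

\begin{remark}
The proof is in Appendix~\ref{app:upper}. The three terms of $\Psi_K$ are the loss from using only $K$ points, the cost to each client of choosing among them, and the cost of finding them. For example, suppose that every client is maximized at one of two unknown points. Then $\Gamma_2=0$ and the regret is $\tO(M\sqrt T+(MT)^{\frac{d+1}{d+2}})$. Here $\Delta$ can be a constant, and the guarantee of \texttt{PF-PNE} is no better than $MT^{\frac{d+1}{d+2}}$.
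\end{remark}

\begin{theorem}\label{thm:lower}
For every $d>0$ there is a partitioned domain with the following property. For all $M,T\ge1$, $K\in[M]$, $\Delta\ge0$ and every algorithm, even with unlimited communication, some instance satisfies Assumptions~\ref{as:smooth} and~\ref{as:dim} with $C=1$, has $\Gamma_K\le\Delta$, and gives
\[
\E[R(T)]\ge\frac{MT}{192}\min\Big\{T^{-\frac1{d+2}},\ \Delta+\sqrt{\tfrac{K-1}T}+\big(\tfrac K{MT}\big)^{\frac1{d+2}}\Big\}.
\]
\end{theorem}

The two theorems match up to logarithms when $K\ge2$. For $K=1$ they match if $M\le T^{d/2}$ or $\Delta\ge T^{-1/2}$. The minimum over $K$ is useful even when no two clients have the same maximizer.

\begin{corollary}\label{cor:dim}
Suppose in addition that each $f_m$ has a maximizer $x_m^*$, and that for every $h$ the points $x_1^*,\dots,x_M^*$ lie in at most $C'\rho^{-ph}$ nodes of depth $h$. Then tuning (a), which does not use $p$ or $C'$, gives
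\[
\E[R(T)]=\tO\Big(MT^{\frac{p+1}{p+2}}+(MT)^{\frac{p+d+1}{p+d+2}}\Big),
\]
where the hidden constant also depends on $p$ and $C'$.
\end{corollary}

With enough clients, the regret per client is therefore governed by the dimension $p$ of the set of maximizers.

\begin{remark}[Comparison with \texttt{PF-PNE}]\label{rmk:compare}
Under the hypotheses of Theorem~3.1 of \citet{li2023personalized}, tuning (b) with $K=1$ uses neither $\Delta$ nor $d$, and gives
\[
\E[R(T)]=\tO\Big(\min\Big\{MT^{\frac{d+1}{d+2}},\ MT\Delta+M\sqrt T+(MT)^{\frac{d+1}{d+2}}\Big\}\Big).
\]
For small $\Delta$, their Corollary~3.1 states the bound $\tO\big((MT)^{\frac{d_{\min}+1}{d_{\min}+2}}+MT^{\frac{d_{\rm new}+1}{d_{\rm new}+2}}\big)$. Here $d_{\min}$ is the smallest local dimension, and $d_{\rm new}$ counts nodes that are near-optimal locally but not globally. Appendix~\ref{app:compare} shows that, if its constants are to be independent of $M$ and $T$, this bound needs an additional term $MT\Delta$. It also shows that \texttt{PF-Vote} attains the bound with that term added.
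\end{remark}

\begin{remark}[Communication Cost]
Clients upload only votes, flags and counts, and never a reward or an average of rewards. The number of communication rounds per client is polylogarithmic, whereas it is logarithmic for \texttt{PF-PNE}. The bound on bits concerns uploads only, since the server sends lists of nodes.
\end{remark}

\section{Discussions and Conclusions}

We have shown that personalized federated $\cX$-armed bandits benefit from collaboration whenever a small set of points serves the clients well, and we have found the optimal rate of this benefit. Several questions remain. The algorithm needs either $K$ or a valid pair $(C,d)$. With neither, tuning (a) still applies with the ambient dimension, but we do not know whether one can adapt optimally to both. The term $M\sqrt T$ is not matched by our lower bound when $K=1$, $M>T^{d/2}$ and $\Delta<T^{-1/2}$. The smoothness parameters are assumed known. Finally, our logarithmic factors are large, and we have not evaluated the algorithm experimentally.

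\appendix

\section{Notations and Useful Lemmas}

\subsection{Notations}

\begin{itemize}
\item $D_m=f_m^*-y_m$ is the \emph{deficit} of client $m$. Its value after phase $h$ of the current epoch is $D_m^h$, and $D_m^0$ is its initial value.
\item $\mathcal R_m$ is the set of nodes reachable for $m$ in the campaign under discussion.
\item $\eps_{-1}=\nu/\rho$ and $c_1=(1+kC)\nu^d$. Thus $N_h\le c_1L\eps_h^{-d}$ for $h\le H$.
\end{itemize}
In a collaborative stage we have $M\le Q_h\le r^2MT=b_hW_h$ and $\eps_h\ge r\ge T^{-1/2}$. Hence, for every $g\in\mathcal G_h$,
\begin{equation}\label{eq:params}
1\le W_h\le \frac{Q_h}g,\qquad G_h\le b_h\le M,\qquad \frac Mg\le\lambda\le\frac{2Q_h}g,\qquad\lambda b_h\le2MW_h .
\end{equation}
Also $H+1\le L$ and $\max\{M,\eps_h/r\}\le2^{L-2}$. So $|\mathcal G_h|\le L-1$, and $L^2$ lanes suffice. Along a sequence of successive tickets, the depth increases at most $H$ times and the level is halved at most $L-2$ times. A campaign therefore has at most $2L$ steps. In each step, a node carries at most one ticket. There are at most $L$ epochs, because the local stage cannot fail once $r>\eps_1$.

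\subsection{Supporting Lemmas}

\begin{lemma}[Chernoff and Hoeffding Bounds]\label{lem:tails}
Let $X$ be a sum of $n$ independent random variables with values in $[0,1]$. If $\E X\le\mu$, then $\mathbb P(X\ge2\mu)\le e^{-\mu/3}$. If $\E X\ge\mu$, then $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$. For $t>0$, each of $\mathbb P(X-\E X\ge t)$ and $\mathbb P(X-\E X\le-t)$ is at most $e^{-2t^2/n}$.
\end{lemma}

We may draw in advance the rewards that determine the values $\mu_m(v)$. These values are then independent of the algorithm's coins.

\begin{lemma}[Accurate Probes]\label{lem:event}
With probability at least $1-2^{1-L}$, every client $m$ and every node $v$ of depth $j\le H$ satisfy $f_m(x_v)-\eps_j\le\mu_m(v)\le f_m(x_v)$.
\end{lemma}
\begin{proof}
There are at most $2^L$ pairs $(m,v)$, and each fails with probability at most $2e^{-2L}$.
\end{proof}

From now on we fix values $\mu_m(v)$ with this property, so that only the algorithm's coins are random. The incumbent of $m$ then has gap at most $D_m$. By Assumption~\ref{as:smooth}, for a node $v$ of depth $j\le H$,
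\begin{equation}\label{eq:good}
v\text{ contains a point $x$ with }\delta_m(x)\le\eps_j\quad\Longrightarrow\quad\delta_m(x_v)\le2\eps_j\ \text{ and }\ \mu_m(v)\ge f_m^*-3\eps_j .
\end{equation}
In particular, the root has gap at most $2\eps_0$, and $D_m^0\le3\eps_0$.

\begin{lemma}[Local Elimination]\label{lem:local}
For $1\le h\le H$, we have $f_m^*-3\eps_h\le\mu_m^h\le f_m^*$ and $\sum_{j\le h}|\mathcal A_m^j|\le N_h$. For $1\le j\le H+1$, every node of $\mathcal A_m^j$ has gap at most $12\eps_{j-1}$.
\end{lemma}
\begin{proof}
Take $x$ with $\delta_m(x)\le\eps_H$. Since $\mu_m^j\le f_m^*$, \eqref{eq:good} shows by induction that the nodes containing $x$ are never discarded. Hence $\mu_m^j\ge f_m^*-3\eps_j$, and every retained node of depth $j$ has gap at most $6\eps_j$. There are at most $C\rho^{-dj}$ such nodes, and their children have gap at most $12\eps_j$ by Assumption~\ref{as:smooth}.
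\end{proof}

\begin{lemma}[Reachable Nodes]\label{lem:reach}
In a campaign with depth $h$ and margin $a$, the following hold.
\begin{enumerate}
\item[(i)] A node of depth $j$ in $\mathcal R_m$ has gap at most $2D_m+6\eps_{j-1}$.
\item[(ii)] If $D_m\le4\eps_{h-1}$, then $|\mathcal R_m|\le N_h$. If $D_m\le a\eps_h$, then $m$ has no hit.
\item[(iii)] If $\delta_m(x)\le\eps_h$ and $D_m>(a+3)\eps_h$, then the node of depth $h$ containing $x$ is a hit for $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
A node $u$ of depth $j$ with $\mu_m(u)\ge y_m-3\eps_j$ has gap at most $D_m+3\eps_j$. Applying Assumption~\ref{as:smooth} to its children gives (i). If $D_m\le4\eps_{h-1}$ and $j<h$, this gap is at most $7\eps_j$, so Assumption~\ref{as:dim} gives $|\mathcal R_m|\le N_h$. A hit $v$ satisfies $f_m^*\ge\mu_m(v)>y_m+a\eps_h$, which completes (ii). For (iii), apply \eqref{eq:good} to the nodes containing $x$. Since $y_m\le f_m^*$, the one of depth $h$ is reachable, and its value is at least $y_m+D_m-3\eps_h>y_m+a\eps_h$.
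\end{proof}

A campaign, test or audit depends only on its inputs at launch and on its own coins. We analyze each as if it ran to completion, since an interrupted run is an initial segment of the complete one. A statement about it holds \emph{with high probability} (w.h.p.) if, given its inputs, it fails with probability at most $4^{-L}$.

\begin{lemma}[Cost of a Campaign]\label{lem:cost}
The following hold for every campaign.
\begin{enumerate}
\item[(i)] W.h.p., every exposed client with $|\mathcal R_m|\le Q_h$ has found a hit.
\item[(ii)] W.h.p., every client makes $\tO(Q_h/g)$ probes.
\item[(iii)] Let $Z$ contain all clients that have a hit or have $|\mathcal R_m|>Q_h$. The expected total number of probes is at most $c_2L^5(MW_h+\lambda|Z|)$, where $c_2$ depends only on $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Each node has fewer than $L$ strict ancestors, so $\sum_uc_m(u)\le L|\mathcal R_m|\le LQ_h$. Only tickets of depth less than $h$ carry a charge, and their level is at least $g$. In a given step, the total charge of the tickets assigned to $m$ is thus a sum of independent variables in $[0,\lambda]$ with mean at most $(\kappa/g)LQ_h\le\Lambda/2$. It exceeds $\Lambda$ with probability at most $e^{-\kappa L/3}$. Take a union bound over clients and steps.

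(ii) Fix a step. Let $V$ be the number of votes cast in earlier steps, and let $\Sigma$ be the sum of $q(\gamma)$ over the current tickets. We claim that
\begin{equation}\label{eq:sigma}
\Sigma\le1+4kV/g .
\end{equation}
At most one current ticket has no accepted predecessor. For any other current ticket $(u,\gamma)$, let $V'$ be the number of votes of its last accepted predecessor. Every acceptance requires at least $gq(g)/2$ votes. So if $\gamma\ge g$, then $q(\gamma)\le q(g)\le2V'/g$. If $\gamma<g$, the ticket was just created by rule (c), so $V'\ge gq(2\gamma)/2\ge gq(\gamma)/4$. Each accepted ticket is the last accepted predecessor of at most $k$ current tickets. This proves \eqref{eq:sigma}.

In one step a client incurs a charge of at most $\Lambda+\lambda$ and casts at most $\Lambda/\lambda+1=\cO(L^2)$ votes. Hence $V=\cO(L^3M)$, and $\Sigma=\cO(L^3\lambda)$ by \eqref{eq:params}. By Lemma~\ref{lem:tails}, w.h.p.\ every client receives $\cO(L^3\lambda)$ tickets in every step. Each ticket costs at most $L$ probes beyond its charge, and (ii) follows.

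(iii) Let $X$ be the total charge over all clients and steps. The clients in $Z$ contribute $\cO(L^3\lambda|Z|)$. A ticket $(u,\gamma)$ of depth less than $h$ is issued at most once, and only if the first $\log_2(G_h/\gamma)$ coins tossed on the path to $u$ all succeed. It is therefore assigned to a given client with probability at most $(\gamma/G_h)(\kappa/\gamma)=\kappa/G_h$. There are at most $L$ levels, so the clients outside $Z$ contribute at most
\[
M\cdot L\cdot\frac{\kappa}{G_h}\cdot LQ_h=24L^3MW_h
\]
in expectation. Each vote comes with a charge $\lambda$ or with a hit, so the total number of votes is at most $X/\lambda+2L|Z|$. By \eqref{eq:sigma} and $M/g\le\lambda$, the expected number of probes beyond the charges is at most
\[
2L\cdot L\cdot\big(M+4k(\E X+2L\lambda|Z|)\big).
\]
Adding $\E X$ gives (iii).
\end{proof}

\begin{lemma}[Progress of a Campaign]\label{lem:progress}
Let $J_1,\dots,J_n$ be disjoint groups of clients, and let $v_i$ be a hit for every member of $J_i$. Call a group \emph{cleared} once fewer than $g$ of its members are unexposed. Put $\theta=g/G_h$.
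\begin{enumerate}
\item[(i)] If $\theta=1$, all groups are cleared on an event that holds w.h.p.\ and does not depend on the groups.
\item[(ii)] In general, at least $\theta n/2$ groups are cleared with probability at least $1-4^{-L}-4L/(\theta n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that the following holds w.h.p.\ for every step and every ticket $(u,\gamma)$ of that step.
\begin{quote}
$(*)$ If at least $\max\{\gamma,g\}$ clients are unexposed at the end of the step and would have a positive inspection of $u$, then the ticket is accepted.
\end{quote}
Condition on the past and on the assignment of all other tickets of the step. Call a client \emph{available} if its inspection of $u$ would be positive, and its other tickets reveal no hit and have total charge at most $\Lambda$. The set of available clients is determined by the conditioning, and it contains every client counted in $(*)$. An available client that receives the ticket votes for it. Suppose that at least $\max\{\gamma,g\}$ clients are available. If $q(\gamma)=1$, the ticket is accepted. Otherwise it is rejected with probability at most $e^{-\kappa/8}=e^{-3L}$. There are at most $2L\cdot2^L$ tickets, so $(*)$ holds w.h.p.

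Every member of $J_i$ has a positive inspection at every node $u$ on the path to $v_i$, because either the charge is $\lambda$ or the inspection reaches $v_i$. Follow the chain of successive tickets on this path. If it ends by rule (a), every member of $J_i$ has received the ticket of $v_i$ and is exposed. If it ends by rule (e), then $(*)$ implies that $J_i$ is cleared. So under $(*)$, a group remains uncleared only if its chain ends with a failed coin. When $\theta=1$ no coin is tossed, which proves (i).

For (ii), give each group a weight $w_i$, initially $1$. Toss the coins of each step one at a time, after the votes. When a coin is tossed for the ticket of a group that is not yet cleared, double its weight on success and set it to $0$ on failure. Freeze all weights at the first violation of $(*)$. Then $\sum_iw_i$ is a martingale with initial value $n$.

Consider a coin at level $\gamma>g$ before the weights are frozen. Its ticket was rejected, and each affected group has at least $g$ unexposed members. By $(*)$, fewer than $\gamma/g$ groups are affected. Each has weight at most $G_h/\gamma$, because every successful coin halves the level. So the increment has absolute value at most $1/\theta$. The $j$th coin affecting a given group is tossed with probability at most $2^{-(j-1)}$, and the weight is then $2^{j-1}$. Since $j\le L$, the absolute increments have expected sum at most $nL$. The final value of $\sum_iw_i$ therefore has variance at most $nL/\theta$.

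By Chebyshev's inequality, this final value is at least $n/2$ with probability at least $1-4L/(\theta n)$. Under $(*)$, only cleared groups have positive final weight. Every weight is at most $1/\theta$, because coins are tossed only at levels above $g$. This proves (ii).
\end{proof}

\section{Main Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix $K$, which is arbitrary under tuning (a) and is the input under tuning (b). Define
\[
r_{\rm loc}=\Big(\frac{c_1L}T\Big)^{\frac1{d+2}},\qquad r_K=\max\Big\{\Gamma_K,\ \sqrt{\frac{2K}T},\ \Big(\frac{2c_1LK}{MT}\Big)^{\frac1{d+2}}\Big\}=\tO(\Psi_K).
\]
Since $N_h\le c_1L\eps_h^{-d}$,
\begin{equation}\label{eq:key}
K(M+N_h)\le s^2MT\qquad\text{whenever }\eps_h\ge s\ge r_K .
\end{equation}
Say that $x$ \emph{serves} client $m$ at depth $h$ if $\delta_m(x)\le\eps_h$. For each $h$, fix a set $S_h$ of at most $K$ points that serves as many clients as possible. By Markov's inequality, it leaves at most $M\Gamma_K/\eps_h$ clients unserved.

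We use $\cO(L^5)$ statements that hold w.h.p. The probability that one of them or Lemma~\ref{lem:event} fails is $\cO(2^{-L})$, which adds $\cO(1)$ to the expected regret. We assume that none fails.

\medskip\noindent\textbf{Step 1: an epoch with $r\ge\min\{r_{\rm loc},r_K\}$ is the last.}
If $r\ge r_{\rm loc}$, then $|\mathcal A_m^h|\le N_h\le c_1Lr^{-d}\le r^2T\le W_h$ for $1\le h\le h_r$, so the local stage does not fail.

Now let $r\ge r_K$, and suppose that the local stage fails. By \eqref{eq:key}, both tunings satisfy
\[
M+N_h\le Q_h\le r^2MT/K\qquad(1\le h\le h_r).
\]
So the collaborative stage is run, and $KG_h\le b_h$. Let $Z_h=\{m:D_m^h>4\eps_h\}$, and note that $Z_0=\emptyset$. We show that $|Z_h|\le Ab_h$.

Fix $x\in S_h$. During phase $h$, let $J$ be the set of clients outside $Z_{h-1}$ that are served by $x$ and currently have deficit above $4\eps_h$. This set only shrinks. By Lemma~\ref{lem:reach}, its members have a common hit and satisfy $|\mathcal R_m|\le Q_h$. If $|J|\ge2G_h$ at the start of a campaign, Lemmas~\ref{lem:progress}(i) and~\ref{lem:cost}(i) show that more than half of them find a hit. Each of these lowers its deficit by more than $\eps_h$. The potential $\Phi=\sum_{m\in J}D_m$ is at most $4|J|\eps_h/\rho$, so it is multiplied by at most $1-\rho/8$. If we had $|J|\ge2G_h$ at the end of the phase, then
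\[
4\eps_h<\Phi\le(1-\rho/8)^{L^2}\,4M\eps_h/\rho ,
\]
which is impossible because $M\le2^L$ and $L\ge L_0$. Therefore
\[
|Z_h|\le|Z_{h-1}|+M\Gamma_K/\eps_h+2KG_h\le|Z_{h-1}|+3b_h .
\]
Since $b_j=\rho^{h-j}b_h$, this gives $|Z_h|\le Ab_h$.

In a test at depth $h$, clients outside $Z_h$ have no hit and satisfy $|\mathcal R_m|\le Q_h$, by Lemma~\ref{lem:reach}(ii). By Lemma~\ref{lem:cost}(i), w.h.p.\ a campaign exposes none of them. By Lemma~\ref{lem:cost}(iii), \eqref{eq:params} and Markov's inequality, it is aborted with probability at most $c_2(1+2A)/L$. So each campaign fires with probability at most $1/4$, and the test raises an alarm with probability at most $e^{-L^2/8}\le4^{-L}$.

In audit $h$, Lemma~\ref{lem:local} shows that nobody gives up and that only members of $Z_h$ can complain. If $p_h=1$, there is no alarm. Otherwise the expected number of complaints is at most $Ab_hp_h=\kappa/4$, and an alarm has probability at most $e^{-2L}$. So the epoch raises no alarm.

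Consequently, every epoch that is started has
\begin{equation}\label{eq:rmax}
r\le\max\big\{T^{-1/2},\,2\min\{r_{\rm loc},r_K\}\big\}=\tO\big(\min\{T^{-\frac1{d+2}},\Psi_K\}\big).
\end{equation}

\medskip\noindent\textbf{Step 2: clients with a large deficit are few, or the epoch is short.}
Consider the collaborative stage of any epoch. Let $T'\le T$ be its duration and let $s=\max\{r,r_K\}$. For a completed phase $h$, put $Y_h=\{m:D_m^h>7\eps_h\}$. We claim that
\begin{equation}\label{eq:lost}
T'\eps_h|Y_h|=\tO\big(MT\min\{s,\ r+T^{-\frac1{d+2}}\}\big).
\end{equation}
By Lemma~\ref{lem:cost}(ii), the first $h$ phases end within $\tO(W_h/\eps_h^2)=\tO(Tr/\eps_h)$ rounds of the start of the stage. Likewise, test $(h,g)$ ends within $\tO(Q_h/(g\eps_h^2))$ rounds of the start. By Lemma~\ref{lem:local}, audit $h$ ends within $\tO(Tr/\eps_h+\eps_h^{-d-2})$ rounds of the start.

\emph{The second bound in \eqref{eq:lost}.} If $|Y_h|<4Ab_h$, the left side is $\cO(MTr)$. Otherwise, every selected member of $Y_h$ complains by Lemma~\ref{lem:local}, so the audit raises an alarm w.h.p.\ by Lemma~\ref{lem:tails}. In that case
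\[
T'\eps_h|Y_h|=\tO\big(MTr+M\min\{T\eps_h,\eps_h^{-d-1}\}\big)=\tO\big(MTr+MT^{\frac{d+1}{d+2}}\big).
\]

\emph{The first bound in \eqref{eq:lost}.} This is trivial if $\eps_h<s$, so assume that $\eps_h\ge s$. Then
\begin{equation}\label{eq:KQ}
KQ_h\le s^2MT,\qquad\text{and hence}\qquad KQ_h/\eps_h\le MTs .
\end{equation}
This follows from \eqref{eq:key} under tuning (a), and from $r\le s$ under tuning (b).

The clients not served by $S_h$ contribute at most $MT\Gamma_K\le MTs$ to the left side of \eqref{eq:lost}. Split the other members of $Y_h$ into at most $K$ disjoint groups, each served by one point of $S_h$. By Lemma~\ref{lem:reach}(iii), each group has a common hit in the tests. The \emph{class} of a group is the largest $g\in\mathcal G_h$ such that the group has at least $2g$ members. A group with no class has fewer than $2\min\mathcal G_h<4Q_h/(T\eps_h^2)$ members. Such groups contribute at most $4KQ_h/\eps_h\le4MTs$ in total. It remains to show that each class contributes $\tO(MTs)$.

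\begin{itemize}
\item \emph{The class $g=G_h$.} If it has fewer than $2Ab_h$ clients, it contributes $\cO(MTr)$. Otherwise, by Lemma~\ref{lem:progress}(i), each campaign of test $(h,G_h)$ exposes more than half of them or is aborted. The test raises an alarm, so $T'=\tO(Tr/\eps_h)$ and the contribution is $\tO(MTr)$.

\item \emph{A class $g<G_h$ with $n\le K$ groups.} It has at most $4gn$ clients. If $gn\le L^2Ms/\eps_h$, it contributes $\tO(MTs)$. Otherwise $\theta n=gn/G_h\ge L^2b_h/G_h\ge L^2$. By Lemma~\ref{lem:progress}(ii), with probability at least $3/4$ a complete campaign of test $(h,g)$ clears at least $\theta n/2$ of these groups. By \eqref{eq:KQ}, the number of exposed clients is then at least
\[
\frac{g\theta n}2=\frac{(gn)^2W_h}{2nQ_h}\ge\frac{L^4M^2s^2W_h}{2\eps_h^2KQ_h}\ge\frac{L^4MW_h}{2T\eps_h^2}=\frac{L^4b_h}2>Ab_h .
\]
So each campaign fires with probability at least $3/4$, and the test raises an alarm w.h.p. Thus $T'=\tO(Q_h/(g\eps_h^2))$, and the contribution is $\tO(nQ_h/\eps_h)=\tO(MTs)$.
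\end{itemize}
There are fewer than $L$ classes, so \eqref{eq:lost} follows.

\medskip\noindent\textbf{Step 3: the regret of an epoch.}
By Lemma~\ref{lem:local}, depth $h$ of the local stage costs at most $12\eps_{h-1}M\lceil W_h\rceil\tau_h=\cO(LMTr)$. If that stage does not fail, the remaining rounds cost at most $12MT\eps_{h_r}\le12MTr/\rho$. In the collaborative stage, probing the root costs $\cO(LM)$, which is $\cO(LMTr)$.

For the rest of that stage, put $e_m=\eps_{h-1}$ if $h$ is the first completed phase with $m\in Y_h$, and $e_m=0$ if there is none. Deficits never increase within the stage, so $D_m^j\le7\eps_j+7e_m$ for $j=0$ and for every completed phase $j$. There are two kinds of rounds.
\begin{itemize}
\item If client $m$ pulls its incumbent and exactly $j$ phases have been completed, its regret is at most $7e_m+7\eps_j$.
\item If it probes a node of depth $i$ in a campaign or audit of depth $h\ge i$, its regret is at most $14e_m+20\eps_{i-1}$. This follows from Lemmas~\ref{lem:reach}(i) and~\ref{lem:local}, because the deficit used by the campaign is at most $D_m^{h-1}$.
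\end{itemize}

The terms $7\eps_j$ sum to $\tO(MTr)$. Indeed, for $j<h_r$ phase $j+1$ lasts $\tO(Tr/\eps_j)$ rounds, and $\eps_{h_r}\le r/\rho$.

The terms $20\eps_{i-1}$ amount to $20\eps_{i-1}\tau_i=\cO(L/\eps_h)$ per probe. Phase $h$ makes $\tO(MW_h)$ probes by Lemma~\ref{lem:cost}(ii). A test campaign makes at most $2L^6MW_h+M$ probes, because the number of probes in a step at most doubles between checkpoints. Audit $h$ selects at most $2\kappa M/b_h$ clients w.h.p., so it makes at most $2\kappa MQ_h/b_h\le2\kappa MW_h$ probes. Each depth therefore contributes $\tO(MW_h/\eps_h)=\tO(MTr)$.

The terms with $e_m$ sum to at most $14T'\sum_me_m\le(14/\rho)\sum_hT'\eps_h|Y_h|$, which is bounded by \eqref{eq:lost}. Altogether, the epoch has regret
\[
\tO\big(MTr+MT\min\{r_K,T^{-\frac1{d+2}}\}\big).
\]
Summing over at most $L$ epochs and using \eqref{eq:rmax} proves the regret bound.

\medskip\noindent\textbf{Step 4: communication.}
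There are $\cO(L^5)$ campaigns. Each has at most $2L$ steps, and each step has at most $L$ checkpoints before round $T$. In a step, a client uploads $\cO(L^2)$ votes of $\cO(L)$ bits each, and $\cO(L)$ bits per checkpoint. Local stages and audits need $\cO(1)$ messages of $\cO(1)$ bits per client, depth and epoch. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\cX=\{0,1\}^{\mathbb N}$, where the nodes of depth $h$ are the sets of sequences with a given prefix of length $h$. Take $\nu=1$ and $\rho=2^{-1/d}$. There are $2^h=\rho^{-dh}$ nodes of depth $h$, so Assumption~\ref{as:dim} holds with $C=1$. Define the metric $\ell(x,y)=\rho^j$, where $j$ is the length of the longest common prefix of $x$ and $y$.

Given $0<\eta\le1/8$, choose $h\ge1$ with $\rho^h<\eta\le\rho^{h-1}$. Then $2^h>\eta^{-d}$. For a node $v$ of depth $h$, put
\[
\phi_v(x)=\tfrac12+\max\{0,\ \eta-\ell(x,x_v)\}.
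\]
This function is $1$-Lipschitz for $\ell$, so it satisfies Assumption~\ref{as:smooth}. It is maximized at $x_v$ and equals $1/2$ outside $v$. All rewards are Bernoulli. The next lemma is the argument of \citet{auer2002}, applied to a group of clients.

\begin{lemma}\label{lem:needle}
Let $s$ clients share the objective $\phi_v$, where $v$ is uniform on a set of $n\ge2$ nodes of depth $h$ and is independent of the other clients' objectives. If $64\eta^2sT\le n$, the expected total regret of these $s$ clients is at least $sT\eta/4$.
\end{lemma}
\begin{proof}
Condition on the other objectives. Let $\mathbb P_v$ be the law of the whole interaction under $\phi_v$, and let $\mathbb P_0$ be its law when the group has the constant objective $1/2$. Let $T_v$ count the group's pulls inside $v$. The divergence between Bernoulli laws with means $1/2$ and $1/2+\xi$ is at most $4\xi^2$ for $0\le\xi\le1/4$. So $\mathrm{KL}(\mathbb P_0,\mathbb P_v)\le4\eta^2\E_0T_v$, and Pinsker's inequality gives
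\[
\E_vT_v\le\E_0T_v+sT\eta\sqrt{2\E_0T_v}.
\]
Since $\sum_vT_v\le sT$, the average of the right side over $v$ is at most $sT(1/n+\eta\sqrt{2sT/n})\le3sT/4$. Every pull outside $v$ costs $\eta$.
\end{proof}

We apply the lemma to three distributions over instances. In each, the nodes are drawn independently.
\begin{enumerate}
\item If $\Delta>0$, take $\eta=\frac18\min\{\Delta,T^{-1/(d+2)}\}$, and let each client draw from all $2^h$ nodes. Then $64\eta^2T\le\eta^{-d}<2^h$ and $\Gamma_K\le\eta\le\Delta$.
\item If $K\ge2$, take $\eta=\frac18\min\{\sqrt{K/T},T^{-1/(d+2)}\}$, and let each client draw from a fixed set of $n=\min\{K,2^h\}$ nodes. Then $64\eta^2T\le n$ and $\Gamma_K=0$.
\item Take $\eta=\frac18(K/(MT))^{1/(d+2)}$. Form $K$ groups of $s=\lfloor M/K\rfloor$ clients, and let each group draw from all $2^h$ nodes. The remaining clients have the constant objective $1/2$. Then $64\eta^2sT<2^h$, $Ks\ge M/2$ and $\Gamma_K=0$.
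\end{enumerate}
In each case the average regret is at least $MT\eta/8$. The largest of these values of $8\eta$ is at least one third of the minimum in the theorem. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:dim}}

Let $\eta=\max\{T^{-1/(p+2)},(MT)^{-1/(p+d+2)}\}$, and let $h\ge0$ be the smallest integer with $\rho^h\le\eta$. Let $K\le M$ be the number of nodes of depth $h$ that contain some $x_m^*$. Then $K\le C'(\rho\eta)^{-p}$. By Assumption~\ref{as:smooth}, their representatives show that $\Gamma_K\le2\nu\eta$. The other two terms of $\Psi_K$ are at most constant multiples of $\eta$, by the choice of $\eta$. Now apply Theorem~\ref{thm:upper}. \hfill$\square$

\subsection{Proof of the Claims in Remark~\ref{rmk:compare}}\label{app:compare}

\emph{The term $MT\Delta$ is needed.} Use the construction of the lower bound with $M=T$ large and even, and with $\eta=\Delta=T^{-1/(d+2)}/16$. Let half of the clients draw their nodes independently from those with first bit $0$, and the other half from those with first bit $1$. Lemma~\ref{lem:needle} applies with $s=1$ and $n=2^{h-1}$. So every algorithm has average regret at least $MT\Delta/4=MT^{\frac{d+1}{d+2}}/64$.

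All objectives are $1$-Lipschitz with values in $[\frac12,\frac12+\Delta]$, so Assumptions~1--4 of \citet{li2023personalized} hold. Moreover, $\overline f^*\le\frac12+\frac\eta2$. If $12\rho^j\ge\eta$, every point is therefore $6\rho^j$-optimal for $\overline f$. If $12\rho^j<\eta$, the $12\rho^j$-optimal points of $f_m$ lie in at most $12^d$ nodes of depth $j$. With constants independent of $T$, we thus have $d_{\rm new}=0$ and $d_{\min}=d$, and $\Delta$ meets the condition of their corollary. Its bound $\tO((MT)^{\frac{d+1}{d+2}}+M\sqrt T)$ is polynomially smaller than the regret just established.

\emph{With this term, \texttt{PF-Vote} attains the bound.} Take $\omega=1$ in their Assumption~4, as their proof does, and let $\eps_h\ge\Delta$. A $12\eps_h$-optimal node of $f_m$ is either counted by $d_{\rm new}$ or is $6\eps_h$-optimal for $\overline f$. In the second case it is $7\eps_h$-optimal for every client. So Assumption~\ref{as:dim} holds at these depths with $d'=\max\{d_{\min},d_{\rm new}\}$. Under tuning (b) with $K=1$, the bound $\tO(MTr_1)$ of Appendix~\ref{app:upper} uses Assumption~\ref{as:dim} only at depths with $\eps_h\ge r_1$. It remains valid with $\Delta\ge\Gamma_1$ in place of $\Gamma_1$ in the definition of $r_1$. The regret is therefore $\tO(MT\Delta+M\sqrt T+(MT)^{\frac{d'+1}{d'+2}})$, which is at most their bound plus $\tO(MT\Delta)$. \hfill$\square$

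\end{document}
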